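# Distribution Learning with Unknown Classes: The Exact Price of Huber Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution learning usually presumes that all samples come from one member of a given class. We study its open set version, Huber's model, in which a fraction $\pi$ of the samples comes from an arbitrary unknown distribution. Learnability is known to survive such contamination, but the number of extra samples it requires has remained undetermined. The smallest total variation error that can be promised for all learnable classes is $\pi$. We determine, up to constant factors, the worst-case cost of reaching error $\pi+\varepsilon$ for classes with clean sample complexity $d/\varepsilon^a$, $a\ge2$. With $\Lambda=\ln(e+\pi/\varepsilon)$, the sample size is multiplied by $1+\pi\Lambda/(\pi+\varepsilon)^2$, plus $\Lambda^3$ when $a=2$. For fixed $\pi$ the overhead is therefore polylogarithmic, whereas existing reductions pay $\varepsilon^{-2}$. It also follows that the minimax risk can be polynomially larger than the clean risk plus $\pi$. Our analysis uses a form of the open set difference, a quantity introduced for domain adaptation.

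## I. Introduction

A density estimator is normally analyzed under the assumption that its whole sample is drawn from a member of a known class $\mathcal F$. Collected data often violate this assumption. An image collection gathered for a few known categories, for instance, will also contain categories that nobody anticipated. Huber's model [2] describes this situation: the data follow $(1-\pi)P+\pi U$, where $P\in\mathcal F$ is to be estimated and $U$ is arbitrary.

There are two general results for this model. Chen, Gao and Ren [4], [5] bound the minimax risk below by the larger of the clean risk and a modulus of continuity, which is $O(\pi)$ in total variation. They match this bound when the clean risk is determined by metric entropy. Ben-David, Bie, Kamath and Lechner [3] need no entropy condition and show that every learnable class stays learnable under contamination. Their reduction, however, increases the sample size by a power of $1/\varepsilon$. Neither result tells us what contamination costs for a general class.

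Two difficulties arise. First, a learnable class may have no finite cover, so candidates must be produced by the clean learner, although no clean sample is available. Second, the candidates are exponentially many, and testing all of them to accuracy $\varepsilon$ is too expensive.

We address both by chaining over increasingly accurate estimates. The analysis uses a form of the *open set difference* of Fang, Lu, Liu, Xuan and Zhang [1]. They control the risk on unknown classes by subtracting a source risk from a rescaled target risk. Our problem has no source domain, but a coarse estimate of $P$ plays a similar role. Refining it requires paying only for what distinguishes it from the target. When we then combine the candidates, the open set difference bounds the variance that the unknown classes add to our tests.

The paper makes three contributions.

- We determine the worst-case sample complexity of reaching error $\pi+\varepsilon$, including all logarithmic factors, for every clean complexity $d/\varepsilon^a$ with $a\ge2$.
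- We give a reduction that applies to every learnable class and attains this bound.
- We determine the sample complexity of the same task for large finite classes.

Section II discusses earlier work and Section III states the problem. Section IV gives the results and the algorithm. Section V proves that they cannot be improved, and Section VI concludes. The remaining proofs are in the appendices.

## II. Related Work

**Estimation under Contamination.** Sharp robust rates are known for structured families such as Gaussians [6], smooth densities [4] and star-shaped density classes [7]. For arbitrary classes the closest work is [3], which runs a clean learner on subsets of the sample and selects among the outputs. A similar enumeration was used earlier for mixtures [8]. The corresponding black-box question for privacy is treated in [9]. Our lower bounds borrow from [3] the idea of a light component that identifies the distribution. There the component is deleted, whereas here it must be hidden by adding mass.

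**Hypothesis Selection.** Classical rules select among $M$ candidates with $O(\varepsilon^{-2}\ln M)$ samples and lose a factor of three [10]. Improper rules reduce the factor to two [11], [12]. The rule of [11] returns a distribution that is nearly as close to each candidate as the data distribution is. Combined with [3], it already gives error $\pi+\varepsilon$ from some finite sample. But even at a selection cost of $\varepsilon^{-2}\ln M$, and counting only subsets of the right size, this route has overhead $1+\pi/\varepsilon^2$ up to logarithms. We show that this order is necessary when $\pi\le\varepsilon$, and too large by nearly $(\pi/\varepsilon)^2$ when $\pi>\varepsilon$. Our selection rule uses defensive forecasting [13], multiplicative updates with second-order bounds [14] and online chaining [15].

**Open Set Domain Adaptation.** The open set difference was defined in [1] to bound the target risk of a classifier. Related subtractions appear in novelty detection [16] and in learning from positive and unlabeled data [17]. All these works have a sample from the known classes, which our setting lacks.

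## III. Preliminaries

### A. Definitions and Problem Setting

Spaces are standard Borel. Learners are measurable and may be randomized, and they may output any distribution.

**Definition 1 (Open Set Target).** A *target* for $P\in\mathcal F$ is a distribution $Q=(1-\pi)P+\pi U$, where $U$ is any distribution. Equivalently, $Q\ge(1-\pi)P$. The *minimax risk* is
$$\mathrm{Risk}_\pi(\mathcal F,n)=\inf_{\widehat R}\ \sup_{P\in\mathcal F,\,U}\ \mathbb E\,\mathrm{TV}(\widehat R,P),$$
where $\widehat R$ is computed from $n$ independent samples of $Q$.

**Definition 2 (Clean Profile).** A function $m:(0,1]\to\mathbb N$ with $m(t)\ge1/t$ is a *clean profile* of $\mathcal F$ if, for each $t$, some learner $\mathcal A_t$ has expected error at most $t$ on $m(t)$ samples from any $P\in\mathcal F$. We write $\mathfrak F(d,a)$ for the collection of classes with profile $\lceil dt^{-a}\rceil$.

Every PAC learnable class has a profile. The exponent $a=2$ is the parametric case, and $a>2$ covers the usual nonparametric rates.

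**Problem (Price of Contamination).** Find the least $n=n^*(d,a,\pi,\varepsilon)$ such that $\mathrm{Risk}_\pi(\mathcal F,n)\le\pi+\varepsilon$ for every $\mathcal F\in\mathfrak F(d,a)$.

The benchmark $\pi$ cannot be lowered. Let $P_I$ be uniform on a circle of length one with an arc $I$ of length $\pi$ removed. This *arc class* has clean risk $O(n^{-1/2})$ (Appendix D). The uniform distribution is a target for every $P_I$, and $\mathrm{TV}(R,P_I)\ge R(I)$ for every $R$. Averaging over $I$ gives risk at least $\pi$ for every $n$.

### B. Concepts and Notations

*1) Measures.* We write $Pg=\int g\,dP$, and $P\wedge S$ for the minimum of two measures. If $0\le g\le1$, then $|Pg-Sg|\le\mathrm{TV}(P,S)$. The constants $c$ and $C$, and those hidden in $O$, $\lesssim$ and $\asymp$, depend at most on $a$. Throughout, $\Lambda=\ln(e+\pi/\varepsilon)$.

*2) Sampling with a small index.* We use the following known result.

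**Lemma 1 ([18]; see also [19]).** Let $p$ and $\sigma$ be distributions on a finite set with $\mathrm{KL}(p\|\sigma)<\infty$, and let $Z_1,Z_2,\dots$ be independent with law $\sigma$. Using additional randomness, one can choose an index $J$ such that $Z_J\sim p$ and $\mathbb E\ln J\le\mathrm{KL}(p\|\sigma)+c_0$, where $c_0$ is an absolute constant.

## IV. Proposed Algorithm

### A. Main Theoretical Results and Open Set Difference

**Definition 3 (Open Set Difference, after [1]).** For a test $g$ with values in $[0,1]$,
$$\Delta_o(g)=Qg-(1-\pi)Pg=\pi\,Ug\ \ge0.\tag{1}$$

If $P$ is the source and $g$ is the loss against the label "unknown", this is $1-\pi$ times the quantity in [1]. It expresses the contribution of the unknown classes through the other two distributions.

**Theorem 1.** For every $a\ge2$ there is $d_0$ such that, for all $d\ge d_0$, $0\le\pi\le1/4$ and $0<\varepsilon\le1/20$,
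$$n^*(d,a,\pi,\varepsilon)\asymp\frac d{\varepsilon^a}\left(1+\frac{\pi\Lambda}{(\pi+\varepsilon)^2}+\mathbf 1\{a=2\}\,\Lambda^3\right).$$
The upper bound holds even for the stronger requirement $\mathbb E(\mathrm{TV}(\widehat R,P)-\pi)_+\le\varepsilon$.

*Proof.* The upper bound is derived from Theorem 4 in Appendix C. The lower bound is proved in Sections V-B to V-D. ∎

*Remark 1.* The overhead has three regimes, and is largest when $\pi$ and $\varepsilon$ are comparable.

| Range | Overhead |
|---|---|
| $\pi\le\varepsilon^2$ | $1$ |
| $\varepsilon^2\le\pi\le\varepsilon$ | $\pi/\varepsilon^2$ |
| $\pi\ge\varepsilon$ | $\Lambda/\pi$, plus $\Lambda^3$ if $a=2$ |

If constant factors in the error are ignored, the theorem takes the following form.

**Corollary 1.1.** For $a\ge2$, $n\ge d\ge d_0$ and $\pi\le1/4$,
$$\sup_{\mathcal F\in\mathfrak F(d,a)}\mathrm{Risk}_\pi(\mathcal F,n)\asymp\pi+\Big(\frac dn\Big)^{1/a}+\Big(\frac{\pi d}n\Big)^{1/(a+2)}.$$

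*Proof.* Let $r\le1$ be the largest of the three terms. For the upper bound, apply Theorem 1 with $\varepsilon=Cr\ge\pi$. If $Cr>1/20$, the bound is trivial. For the lower bound, take $\varepsilon=cr$. If $\varepsilon\ge\pi$, then $n<n^*$ for small $c$. Otherwise the arc class has risk at least $\pi>cr$. ∎

For $a=2$ and $\pi=\sqrt{d/n}$, the last term is $(d/n)^{3/8}$. Thus the general lower bound of [5] can be too small by a polynomial factor, even for total variation loss.

Our method also settles the case of large finite classes.

**Theorem 2.** Let $0\le\pi\le1/4$ and $0<\varepsilon\le1/20$. Every class of $M\ge2$ distributions has risk at most $\pi+\varepsilon$ with
$$O\!\left(\Big(\frac\pi{\varepsilon^2}+\frac1{\varepsilon(\pi+\varepsilon)}\Big)\ln M\right)$$
samples. If $M\ge(2/\varepsilon)^8$, this order is necessary for some class of size $M$.

*Proof.* See Appendix C and Section V-E. ∎

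### B. Algorithm

The algorithm grows a tree of increasingly accurate sources and then combines them. We describe its components in turn.

*1) Source refinement.* The procedure $\mathrm{Refine}(S,t,s)$ receives a distribution $S$, an accuracy $t$ and a number $s\in(0,1]$. Let $m=m(t)$. It takes target samples $X_1,\dots,X_{16m}$ and generates $Y_1,\dots,Y_{16m}$ from $S$.

A *mask* decides, for each slot $i$, whether to keep $X_i$, keep $Y_i$, or skip the slot. The procedure draws a sequence of independent masks. In each of them the slots are independent, and the three decisions have probabilities
$$\sigma_1=\frac s4,\qquad\sigma_2=\frac{(1-\pi)(1-s)}4,\qquad\sigma_0=1-\sigma_1-\sigma_2.$$
The $j$-th *child* $S^{(j)}$ is the output of $\mathcal A_t$ on the first $m$ points kept by the $j$-th mask. It is arbitrary if fewer points are kept.

**Lemma 2.** Let $\pi\le1/4$ and $\tau=\mathrm{TV}(S,P)$. There is a random index $J$ with $\mathbb E\,\mathrm{TV}(S^{(J)},P)\le2t$ and
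$$\mathbb E\ln J\le c_0+4m\big[(1-s)\tau\,(3+\ln(1/s))+2s\pi\big].$$

The proof is in Appendix A. The index depends on $P$ and is used only in the analysis.

*2) Tests.* Consider finitely many nodes on levels $0,\dots,K$. Each node on a level $k\ge1$ has a parent on level $k-1$. Node $v$ carries a distribution $S_v$ and a weight $q_v>0$, with $\sum_vq_v\le1$. For now the sample space is finite. Appendix B removes this restriction by quantization.

Fix $\zeta>0$. For a forecast distribution $R$ and a source $S$, define
$$f_S(x)=\min\Big\{1,\frac{S(x)}{R(x)}\Big\},\qquad w_S(x)=\min\Big\{1,\frac{(S(x)-R(x))_+}{\zeta S(x)}\Big\}.$$
Both are set to $0$ where $S(x)=0$, and $f_S(x)=1$ where $S(x)>0=R(x)$. Both are continuous functions of $R(x)$. The test $w_S$ nearly attains $\mathrm{TV}(S,R)$, while $f_S$ changes little when $S$ does.

*3) Links.* Fix positive rates $\eta_0,\dots,\eta_{K+1}$. A node $v$ on level $k$ with parent $v'$ has the *link* $f_{S_v}-f_{S_{v'}}$, with rate $\eta_k$ and weight $q_v$. On level $0$ the link is $f_{S_v}-1$. A node on level $K$ has a second link $w_{S_v}-f_{S_v}$, with rate $\eta_{K+1}$ and weight $q_v$. We denote the rate and weight of a link $L$ by $\eta_L$ and $q_L$.

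### C. Training

Each link starts with wealth $W_L=1$. In round $i=1,\dots,n$, choose a forecast $R_i$ such that, with the links evaluated at $R_i$,
$$\sum_Lq_LW_L\eta_L\,\big(L(x)-R_iL\big)\le0\quad\text{for every }x.\tag{2}$$
Then draw a fresh $x_i\sim Q$ and multiply each $W_L$ by $1+\eta_L(L(x_i)-R_iL)$. The output is $\widehat R=\frac1n\sum_iR_i$.

**Theorem 3.** Suppose $H=\sum_{k=0}^{K+1}\eta_k\le1/16$. Then (2) always has a solution. For any path $v_0,\dots,v_K$, put $\tau_k=\mathrm{TV}(S_{v_k},P)$ and $\ell_k=1+\ln(2/q_{v_k})$, with $\tau_{-1}=0$, $\tau_{K+1}=\tau_K$ and $\ell_{K+1}=\ell_K$. Then
$$\begin{aligned}\mathbb E\big(\mathrm{TV}(\widehat R,P)-\pi\big)_+\le{}&(32H-\pi)_++6\tau_K+3\zeta+16\eta_0\pi\\&+\sum_{k=0}^{K+1}\Big[56\eta_k(\tau_k+\tau_{k-1})+\frac{2\ell_k}{n\eta_k}\Big].\end{aligned}$$

The proof is in Appendix B. Fine levels contain many nodes, but their rates are multiplied only by the small numbers $\tau_k$. This is where the saving over ordinary hypothesis selection comes from.

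**Algorithm 1.**

1. Set $t_0=\max\{\pi,\varepsilon\}$, $t_k=2^{-k}t_0$ and $K=\lceil\log_2(t_0/\varepsilon)\rceil$.
2. Form level $0$ by $\mathrm{Refine}(S,t_0,1)$, with $S$ arbitrary.
3. For $k=1,\dots,K$, form level $k$ by applying $\mathrm{Refine}(\cdot,t_k,2^{-k})$ to every node of level $k-1$. All calls on a level share one fresh target sample.
4. Keep the first $B$ children of each call. Give the node with indices $(j_0,\dots,j_k)$ the weight $\prod_{l\le k}(4j_l^2)^{-1}$.
5. Train on fresh target samples with $\zeta=\varepsilon$, and return $\widehat R$.

The cutoff $B$ and the rates are specified in Appendix C, where we prove the following bound.

**Theorem 4.** Let $\mathcal F$ have clean profile $m$, and let $\pi\le1/4$ and $0<\varepsilon\le1$. Algorithm 1 achieves $\mathbb E(\mathrm{TV}(\widehat R,P)-\pi)_+\le C\varepsilon$. If $\pi\le\varepsilon$, it uses $O\big(m(\varepsilon)+(1+\pi m(\varepsilon))/\varepsilon^2\big)$ samples. If $\pi>\varepsilon$, it uses
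$$O\!\left(\sum_{k=0}^Km(t_k)+\frac1{\pi\varepsilon}\Big(\sum_{k=0}^K\sqrt{D_k}\Big)^2+\frac1{\varepsilon^2}\Big(\sum_{k=0}^K\sqrt{t_kD_k}\Big)^2\right)\tag{3}$$
samples, where $D_k=\sum_{l\le k}(l+1)\,t_l\,m(t_l)$.

## V. Hard Instances and Evaluations

We evaluate the algorithm against classes on which no learner can do better. In each class a secret affects a small part of $P$. Clean samples reveal the secret through a rare *key*, and the unknown classes hide that key completely.

### A. Construction

The reference distribution $\mu$ has independent coordinates. One is a uniform point $x_0$ on the circle of length one. The others are grouped in blocks. Block $k$ contains a *cell* $c_k$, uniform on $[r_k]$, and for each $\theta\in[M_k]$ a bit $y_{k,\theta}\sim\mathrm{Bern}(s_k)$ and a variable $z_{k,\theta}\sim\nu_k$.

A member of the class is specified by an arc $I$ of length $\alpha$, cells $J_k\in[r_k]$ and secrets $\theta_k\in[M_k]$. Let $\psi_k$ and $\phi_k$ be densities with respect to $\nu_k$, and put $\kappa_k=(1-s_k)/r_k$. Define
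$$\frac{dP}{d\mu}=\frac{\mathbf 1\{x_0\notin I\}}{1-\alpha}\prod_k\frac{\mathbf 1\{c_k\ne J_k\text{ or }y_{k,\theta_k}=1\}}{1-\kappa_k}\,\psi_k(z_{k,\theta_k}),\qquad\frac{dQ}{d\mu}=\prod_k\phi_k(z_{k,\theta_k}).$$
The factor involving $c_k$ is the key. Taking $r_k=s_k=1$ removes it. The distribution $Q$ is a target for $P$ whenever there are numbers $h_k\in[0,1)$ with
$$(1-h_k)\psi_k\le\phi_k,\qquad(1-\alpha)\prod_k(1-\kappa_k)(1-h_k)\ge1-\pi.\tag{4}$$
Note that $Q$ does not depend on $I$ or the $J_k$, and that $\mathrm{TV}(\mu,P)$ is the same for all members.

**Lemma 3.** Let $\chi_k=\nu_k\phi_k^2-1$, and suppose $n\chi_k\le\frac12\ln M_k$ for all $k$. Draw the secrets independently and uniformly.

(a) Any guess of $\theta_k$ from $n$ samples of $Q$ is correct with probability at most $M_k^{-1/4}$.

(b) If $I$ and the $J_k$ are also independent and uniform, and $dP/d\mu\le3$, then every learner satisfies
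$$\mathbb E\,\mathrm{TV}(\widehat R,P)\ge\mathrm{TV}(\mu,P)-\Big(3\sum_kM_k^{-1/4}\Big)^{1/2}.$$

By (b), the risk exceeds $\pi+\varepsilon$ as soon as
$$\mathrm{TV}(\mu,P)\ge\pi+2\varepsilon\quad\text{and}\quad\sum_kM_k^{-1/4}\le\varepsilon^2/4.\tag{5}$$

**Lemma 4.** Let $d_1\ge4$. Give each block a scale $\beta_k$, and put
$$p_k=s_k/r_k,\qquad m_k=d_1\beta_k^{-a},\qquad M_k=\lfloor s_k^{-m_kp_k/4}\rfloor.$$
Assume that:

1. $s_k\le1/2$, $r_k\ge2$, $p_k\le\beta_k$, $m_kp_k\ge d_1/4$ and $\mathrm{TV}(\psi_k\nu_k,\nu_k)\le10\beta_k$;
2. from each block to the next, $r_k$ and $1/\beta_k$ at least double;
3. either the $J_k$ are fixed throughout the class, or $\beta_k\le2/r_k$ for all $k$.

Then some learner has clean risk at most $C_1(d_1/n)^{1/a}$ for every $n$, where $C_1$ is an absolute constant.

Both lemmas are proved in Appendix D. We take $d_1=d/C_1^a$, so that the class belongs to $\mathfrak F(d,a)$. For large $d_0$ we then have $M_k\ge16$ and
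$$\ln M_k\gtrsim m_kp_k\ln(1/s_k).\tag{6}$$
When there is one block, we omit its index.

### B. Light Contamination

Let $\pi\le\varepsilon$. Use one block with $\alpha=0$, $J=1$ fixed, $\beta=\varepsilon$ and $h=0$. Let $\nu$ be uniform on $\{\pm1\}$ and $\phi(z)=\psi(z)=1+20\varepsilon z$. Then $\chi=400\varepsilon^2$.

If $\pi\ge\varepsilon^2$, take $r=\lceil1/\pi\rceil$ and $s=1/2$. Then $p\in[\pi/4,\pi/2]$, so (4) and the assumptions of Lemma 4 hold. By (6), $\ln M\gtrsim m\pi$.

If $\pi<\varepsilon^2$, remove the key and take $M=\lfloor\exp(m\varepsilon^2)\rfloor$, where $m=d_1\varepsilon^{-a}$. From clean data, estimate $\theta$ by the coordinate $z_\theta$ with the largest sample mean. For $n\ge m$, Hoeffding's inequality bounds the failure probability by $Me^{-50n\varepsilon^2}\le1/(n\varepsilon^2)\le m/n$. The clean risk is thus at most $20\varepsilon\min\{1,m/n\}\le20(d_1/n)^{1/a}$. We may assume $C_1\ge20$, so this class is also in $\mathfrak F(d,a)$.

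In both cases distinct members are at distance at least $10\varepsilon$. An estimate with error below $5\varepsilon$ therefore identifies $\theta$. By Lemma 3(a), the risk is at least $5\varepsilon/2>\pi+\varepsilon$ whenever $n\le\ln M/(2\chi)$. Hence
$$n^*\gtrsim d\varepsilon^{-a}(1+\pi/\varepsilon^2).$$
Since $\Lambda\asymp1$ here, this is the lower bound of Theorem 1.

### C. Heavy Contamination

Let $\pi>\varepsilon$. Use one block with $\beta=\varepsilon$, $r=\lceil1/\pi\rceil$, $s=\varepsilon/(2\pi)$ and $h=0$. Choose $\alpha$ so that $(1-\alpha)(1-\kappa)=1-\pi$. Put
$$\rho=2\pi+4\varepsilon,\qquad\gamma=\frac{4\varepsilon}{\pi+4\varepsilon}.$$
Let $\nu$ give mass $\gamma/2$ to each of $\pm1$ and the rest to $0$, and let $\phi(z)=\psi(z)=1+\rho z$.

Here $p\in[\varepsilon/4,\varepsilon/2]$ and $\mathrm{TV}(\psi\nu,\nu)=\gamma\rho/2\le4\varepsilon$, so Lemma 4 applies. The density of $P$ vanishes on a set of $\mu$-measure $\pi$ that is independent of $z_\theta$. Elsewhere it equals $(1+\rho z_\theta)/(1-\pi)\le3$. Therefore
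$$\mathrm{TV}(\mu,P)=\pi+\frac\gamma2(\rho-\pi)=\pi+2\varepsilon.$$
By (6), $\ln M\gtrsim d_1\varepsilon^{1-a}\Lambda\ge d_1/\varepsilon$, so (5) holds for large $d_0$. Finally, $\chi=\gamma\rho^2\le80\pi\varepsilon$. Lemma 3 gives
$$n^*\gtrsim d\varepsilon^{-a}\Lambda/\pi.$$
This covers the first two terms in Theorem 1.

### D. The Parametric Case

Let $a=2$, $\pi>\varepsilon$ and $K=\lfloor\log_{16}(\pi/\varepsilon)\rfloor$. If $K<8$, then $\Lambda\asymp1$ and Section V-C suffices. Otherwise $K\asymp\Lambda$. We use blocks $k=K+1,\dots,2K$ with
$$s_k=2^{-k},\qquad r_k=2^k\lceil1/\pi\rceil,\qquad\beta_k=h_k=p_k,\qquad\delta=4\varepsilon/K.$$
These satisfy $\delta\le\varepsilon/2\le\beta_k\le\sqrt\varepsilon$. Let $\nu_k=\mathrm{Bern}(\beta_k+\delta)$ and $\phi_k\nu_k=\mathrm{Bern}(\beta_k)$, and let $\psi_k\nu_k$ be the point mass at $0$.

Since $\sum_k(\kappa_k+h_k)\le\pi$, we can choose $\alpha$ to give equality in the second part of (4). The first part of (4) and the assumptions of Lemma 4 hold as well. Now $P$ is $\mu$ conditioned on a set of measure
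$$(1-\pi)\prod_k\Big(1-\frac\delta{1-\beta_k}\Big).$$
This is at least $\frac34(1-8\varepsilon)>\frac13$ and at most $(1-\pi)e^{-4\varepsilon}\le1-\pi-2\varepsilon$. Thus $dP/d\mu\le3$ and $\mathrm{TV}(\mu,P)\ge\pi+2\varepsilon$.

By (6), $\ln M_k\gtrsim d_1K/\beta_k\ge d_1K/\sqrt\varepsilon$, which gives (5) for large $d_0$. Also $\chi_k\le2\delta^2/\beta_k$. Lemma 3 therefore applies whenever $n\le cd_1K/\delta^2$, and
$$n^*\gtrsim d\Lambda^3/\varepsilon^2.$$
This completes the lower bound of Theorem 1.

### E. Finite Classes

Use one block of size $M$ with no arc and no key. Put $\xi=\varepsilon/(4(\pi+\varepsilon))$ and $b=\xi+\pi+2\varepsilon\le0.6$. Take $h=\pi$ and
$$\nu=\mathrm{Bern}(b),\qquad\psi\nu=\mathrm{Bern}(\xi),\qquad\phi\nu=\mathrm{Bern}(\pi+(1-\pi)\xi).$$
Then (4) holds, $dP/d\mu\le3$, and (5) holds for $M\ge(2/\varepsilon)^8$. Moreover,
$$\chi=\frac{(2\varepsilon+\pi\xi)^2}{b(1-b)}\lesssim\frac{\varepsilon^2}b.$$
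By Lemma 3, order $b\,\varepsilon^{-2}\ln M$ samples are necessary. This is the lower bound of Theorem 2.

## VI. Conclusion and Future Work

We have determined the worst-case sample cost of Huber contamination for distribution classes with parametric or slower polynomial clean rates. Contamination is free when $\pi\le\varepsilon^2$, costs a factor $1/\varepsilon$ when $\pi\asymp\varepsilon$, and costs only logarithms when $\pi$ is fixed. The open set difference enters the analysis, mainly to bound the variance of the tests that combine the candidates.

Our bounds concern expected error with known $\pi\le1/4$, and the reduction is not computationally efficient. Theorem 4 also applies to profiles with $a<2$, but we have not proved it tight there. That range, and the sharp dependence on a confidence parameter, are left for future work.

## Appendix A. Proof of Lemma 2

We describe an ideal mask that produces clean data, and bound its divergence from the masks actually drawn.

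Let $V=P\wedge S$, which has mass $1-\tau$. Define functions $p_1$ and $p_2$ by
$$p_1\,dQ=\tfrac{1-\pi}4\,d\big(P-(1-s)V\big),\qquad p_2\,dS=\sigma_2\,dV.$$
Since $(1-\pi)P\le Q$ and $V\le S$, we can take $0\le p_1\le1/4$ and $0\le p_2\le\sigma_2$. Independently for each slot, the ideal mask keeps $X_i$ with probability $p_1(X_i)$ and keeps $Y_i$ with probability $p_2(Y_i)$. It skips the slot with the remaining probability $p_0$.

Each slot then emits a point according to the measure $\frac{1-\pi}4P$. Given which slots are kept, the kept points are therefore independent with law $P$. Their number is binomial with mean at least $3m$. By Chebyshev's inequality it is below $m$ with probability at most $1/m\le t$. So the ideal mask gives expected error at most $2t$.

The divergence in one slot is
$$\sum_{j=0}^2\big[p_j\ln(p_j/\sigma_j)-p_j+\sigma_j\big],$$
and each bracket is at most $(\sigma_j-p_j)_++(p_j-\sigma_j)_+\ln(p_j/\sigma_j)$, where the last product is zero if $p_j\le\sigma_j$. By (1), the known part of the target cancels in the difference:
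$$(p_1-\sigma_1)\,dQ=\sigma_2\,d(P-V)-\tfrac s4\,\pi\,dU.$$
Write $\tau'=(1-s)\tau$. It follows that
$$\mathbb E(p_1-\sigma_1)_+\le\tau'/4,\qquad\mathbb E(\sigma_1-p_1)_+\le s\pi/4.$$
Also $\mathbb E(\sigma_2-p_2)=\sigma_2\tau\le\tau'/4$.

Since $p_1/\sigma_1\le1/s$, the bracket for $j=1$ has mean at most $(\tau'\ln(1/s)+s\pi)/4$. The bracket for $j=2$ has mean at most $\tau'/4$. Since $p_0,\sigma_0\in[1/2,1]$, the bracket for $j=0$ is at most $|p_1-\sigma_1|+|p_2-\sigma_2|$, whose mean is at most $(2\tau'+s\pi)/4$.

Over $16m$ slots, the expected divergence is thus at most $4m[\tau'(3+\ln(1/s))+2s\pi]$. Apply Lemma 1 to the masks, conditionally on all $X_i$ and $Y_i$, and take expectations. ∎

## Appendix B. Proof of Theorem 3

The sample space is finite until Step 5.

**Step 1: forecasts.** The function $\sum_Lq_LW_L\eta_LL(x)$ has the form $F_x(R(x))$ with $F_x$ continuous. Let $R$ maximize $\sum_x\int_0^{R(x)}F_x(r)\,dr$ over the simplex. The derivative in the direction of the point mass at $x$ is nonpositive, which is (2). Consequently $\sum_Lq_LW_L$ never increases. It starts at no more than $2$, and all wealths stay positive, so $W_L\le2/q_L$ at all times.

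Fix a link $L$ with rate $\eta$. Let $L_i$ be its value at the forecast $R_i$, let $\xi_i=L_i(x_i)-R_iL_i$, and let $\mathbb E_i$ denote expectation given the earlier rounds. We have $|\eta\xi_i|\le1/2$ and $\mathbb E_i\xi_i^2\le2(Q+R_i)|L_i|$. Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$,
$$-\ln\mathbb E_i(1+\eta\xi_i)^{-1}\ge\eta(Q-R_i)L_i-4\eta^2(Q+R_i)|L_i|.$$
The product
$$Z=\prod_{i=1}^n\frac{(1+\eta\xi_i)^{-1}}{\mathbb E_i(1+\eta\xi_i)^{-1}}$$
has mean one, so $\mathbb E(\ln Z)_+\le1$. The left sides above sum to $\ln W_L+\ln Z$. Writing $\langle\cdot\rangle$ for the average over rounds, we obtain
$$\langle(Q-R)L\rangle\le4\eta\,\langle(Q+R)|L|\rangle+\frac\lambda{n\eta},\tag{7}$$
where $\lambda=\ln(2/q_L)+(\ln Z)_+$ is nonnegative and has mean at most $1+\ln(2/q_L)$.

**Step 2: open set differences along the path.** Write $S_k=S_{v_k}$ and
$$g_{-1}=1,\qquad g_k=f_{S_k}\ \ (0\le k\le K),\qquad g_{K+1}=w_{S_K}.$$
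The links on the path are $L^k=g_k-g_{k-1}$. Let $\lambda_k$ be the variable in (7) for $L^k$. Define
$$G=\langle\mathrm{TV}(R,P)\rangle-\pi,\qquad b=\langle P(1-g_{K+1})\rangle,$$
$$A_k=\langle(Q-R)g_k\rangle,\qquad u_k=\langle\Delta_o(g_k)\rangle\ge0.$$
We use two pointwise facts: $R(x)f_S(x)=\min\{R(x),S(x)\}$, and $f_S=1$ wherever $w_S>0$.

Let $0\le k\le K$. Where $g_k<1$ we have $S_k\le R$. Hence
$$P(g_K-g_k)_+\le\tau_k+R(g_K-g_k)_+\le\tau_k+\mathrm{TV}(S_K,S_k)\le2\tau_k+\tau_K.$$
Since $g_{K+1}\le g_K$, this gives
$$\langle P(1-g_k)\rangle\le b+2\tau_k+\tau_K.\tag{8}$$
By (1),
$$u_k=A_k+\langle Rg_k-(1-\pi)Pg_k\rangle.$$
Also $Rg_k=1-\mathrm{TV}(R,S_k)\le1-\mathrm{TV}(R,P)+\tau_k$. Combining these with (8),
$$u_k\le A_k-G+b+3\tau_k+\tau_K\qquad(0\le k\le K).\tag{9}$$

The last test equals $1$ where $S_K-R\ge\zeta S_K>0$, and vanishes where $S_K\le R$. Thus $(S_K-R)g_{K+1}\ge\mathrm{TV}(S_K,R)-\zeta$, and so
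$$(P-R)g_{K+1}\ge\mathrm{TV}(P,R)-2\tau_K-\zeta.$$
Since $u_{K+1}=A_{K+1}-\langle(P-R)g_{K+1}\rangle+\pi(1-b)$, we get
$$G+\pi b+u_{K+1}\le A_{K+1}+2\tau_K+\zeta.\tag{10}$$

**Step 3: variances.** Assume $G>0$, and let $A=\max\{0,A_0,\dots,A_{K+1}\}$. By (10), both $G$ and $u_{K+1}$ are at most $A+2\tau_K+\zeta$. By (9), $u_k\le A+b+3\tau_k+\tau_K$ for $0\le k\le K$.

We have $Q+R\le P+R+\pi U$, and the three contributions are bounded as follows.

| Link | $\langle P\lvert L^k\rvert\rangle$ | $\langle R\lvert L^k\rvert\rangle$ | $\langle\pi U\lvert L^k\rvert\rangle$ |
|---|---|---|---|
| $k=0$ | $b+2\tau_0+\tau_K$ | $\pi+G+\tau_0$ | $\pi$ |
| $1\le k\le K$ | $2(b+\tau_k+\tau_{k-1}+\tau_K)$ | $2(\tau_k+\tau_{k-1})$ | $u_k+u_{k-1}$ |
| $k=K+1$ | $b$ | $b+\tau_K$ | $u_{K+1}+u_K$ |

For $k\le K$, the $P$ entries follow from (8) and $|L^k|\le(1-g_k)+(1-g_{k-1})$. The $R$ entries follow from $R|L^0|=\mathrm{TV}(R,S_0)$ and $R|L^k|\le\|S_k-S_{k-1}\|_1$. In the last row we use $|L^{K+1}|=g_K(1-g_{K+1})$ and $R(x)g_K(x)\le S_K(x)$. The $U$ entries follow from $|L^0|\le1$ and $|L^k|\le g_k+g_{k-1}$.

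Adding the entries gives, for every $k$,
$$\langle(Q+R)|L^k|\rangle\le2A+4b+7(\tau_k+\tau_{k-1})+4\tau_K+\zeta+2\pi\mathbf 1\{k=0\}.$$

**Step 4: summation.** Put
$$\Sigma=8\eta_0\pi+\sum_{k=0}^{K+1}\Big[28\eta_k(\tau_k+\tau_{k-1})+\frac{\lambda_k}{n\eta_k}\Big].$$
Each $A_k$ is a partial sum of left sides of (7), and the right sides are nonnegative. Therefore
$$A\le8HA+16Hb+16H\tau_K+4H\zeta+\Sigma.$$
Since $H\le1/16$, this gives $A\le32Hb+2\tau_K+\zeta+2\Sigma$. Substitute in (10), and use $u_{K+1}\ge0$ and $0\le b\le1$:
$$G\le(32H-\pi)_++4\tau_K+2\zeta+2\Sigma.$$
The right side is nonnegative, so it bounds $G_+$ in all cases. By convexity, $\mathrm{TV}(\widehat R,P)-\pi\le G$. Taking expectations proves the theorem on a finite space, with $2\tau_K+\zeta$ to spare.

**Step 5: general spaces.** Let $\nu$ be the average of the finitely many $S_v$. The densities $dS_v/d\nu$ are bounded, so rounding them down to multiples of $\zeta$ defines a finite partition. Run the procedure on its parts. Projection to the parts preserves the mixture form of $Q$ and does not increase any $\tau_k$.

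Lift the output by spreading the mass of each part according to $\nu$, or in a fixed way if the part is $\nu$-null. Lifting does not increase total variation. The lifted projection of $S_K$ is within $\zeta$ of $S_K$, so the lifted projection of $P$ is within $2\tau_K+\zeta$ of $P$. The error thus grows by at most $2\tau_K+\zeta$. ∎

## Appendix C. Proofs of the Upper Bounds

**Theorem 4.** The node weights sum to at most one, because $\sum_j(4j^2)^{-1}<1/2$.

In the untruncated tree, choose indices $J_0,\dots,J_K$ successively by Lemma 2. This is legitimate because the target sample of each level is independent of the earlier choices. It gives $\mathbb E\tau_k\le2t_k$ and $\mathbb E\ln J_0\lesssim1+\pi m(t_0)$. Levels $k\ge1$ occur only when $t_0=\pi$. There $s\pi=t_k$ and $\mathbb E\tau_{k-1}\le4t_k$, so
$$\mathbb E\ln J_k\lesssim(k+1)\,t_k\,m(t_k).$$

Choose an integer $B$ with $\ln B$ at least $1/t_K$ times the sum of these bounds. By Markov's inequality, some $J_k$ exceeds $B$ with probability at most $t_K$. Replacing each $J_k$ by $\min\{J_k,B\}$ gives a path in the finite tree with $\mathbb E\tau_k\le3t_k$ and the same bounds on the indices. The training sample is independent of the tree and this path. We may therefore apply Theorem 3 conditionally and average its bound, which is linear in $\tau_k$ and $\ell_k$.

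If $\pi\le\varepsilon$, then $K=0$. With $\eta_0=\eta_1=\varepsilon/32$, the expected excess is
$$O\Big(\varepsilon+\frac{1+\pi m(\varepsilon)}{n\varepsilon}\Big),$$
which gives the first claim.

If $\pi>\varepsilon$, then $\mathbb E\ell_k\lesssim D_k$. Set $t_{K+1}=t_K$, $D_{K+1}=D_K$ and $T=\sum_{k=0}^{K+1}\sqrt{D_k}$. Choose
$$\eta_k=\min\left\{\sqrt{\frac{D_k}{nt_k}},\ \frac{\pi\sqrt{D_k}}{32T}\right\}.$$
Then $32H\le\pi$, so the first term in Theorem 3 vanishes. Since $\pi=t_0$, the expected excess is at most a constant times
$$\varepsilon+\sum_k\Big(\eta_kt_k+\frac{D_k}{n\eta_k}\Big)\le\varepsilon+2\sum_k\sqrt{\frac{t_kD_k}n}+\frac{32T^2}{\pi n}.$$
This is $O(\varepsilon)$ when $n$ is at least the sum of the last two terms in (3). The first term in (3) counts the samples used to grow the tree. ∎

**Theorem 1.** Let $m(t)=\lceil dt^{-a}\rceil$. For $\pi\le\varepsilon$, Theorem 4 gives $O(d\varepsilon^{-a}(1+\pi/\varepsilon^2))$, since $m(\varepsilon)\ge\varepsilon^{-2}$.

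For $\pi>\varepsilon$, we have $K+1\asymp\Lambda$, $t_K\asymp\varepsilon$ and $D_k\asymp d(k+1)t_k^{1-a}$. The first two terms of (3) are $O(d\varepsilon^{-a})$ and $O(d\varepsilon^{-a}\Lambda/\pi)$. The third has order
$$\frac d{\varepsilon^2}\Big(\sum_{k=0}^K\sqrt{k+1}\;t_k^{1-a/2}\Big)^2.$$
This is $O(d\varepsilon^{-a}\Lambda)$ if $a>2$, and $O(d\varepsilon^{-2}\Lambda^3)$ if $a=2$. Replacing $\varepsilon$ by $\varepsilon/C$ changes the expression in Theorem 1 by only a constant factor. ∎

**Theorem 2.** Put the $M$ distributions on level $K=0$ with weights $1/M$, and take the path consisting of $P$. Choose $\zeta=\varepsilon$ and
$$\eta_0=\eta_1=\eta=\tfrac1{64}\min\{\pi+\varepsilon,\ \varepsilon/\pi\}.$$
Theorem 3 bounds the expected excess by $O(\varepsilon+\ln M/(n\eta))$. Take $n=\lceil\ln M/(\eta\varepsilon)\rceil$ and rescale $\varepsilon$. ∎

## Appendix D. Proofs of Lemmas 3 and 4

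**Lemma 3(a).** Only block $k$ carries information about $\theta_k$. Let $Z_\theta$ be the likelihood ratio of its data with respect to the reference law. Then $\mathbb E_\mu Z_\theta^2=(1+\chi_k)^n\le M_k^{1/2}$. The best guess succeeds with probability
$$\frac1{M_k}\mathbb E_\mu\max_\theta Z_\theta\le\frac1{M_k}\Big(\sum_\theta\mathbb E_\mu Z_\theta^2\Big)^{1/2}\le M_k^{-1/4}.$$

**Lemma 3(b).** Let $E=\{dP/d\mu>1\}$. The number $\omega=\mu(E)$ is the same for all members, and $P(E)-\omega=\mathrm{TV}(\mu,P)$.

Put $R'=\widehat R\wedge3\mu$. Its density is at most $3$ and has integral at most $1$, so its $L^2(\mu)$ norm is at most $\sqrt3$. Since $P\le3\mu$, we have $P\wedge\widehat R=P\wedge R'$. Hence
$$\mathrm{TV}(\widehat R,P)\ge P(E)-R'(E).$$

For a vector of secrets $\boldsymbol\theta$, let $F_{\boldsymbol\theta}(x)$ be the probability that $x\in E$ when $I$ and the $J_k$ are uniform. This function has $\mu$-mean $\omega$. By symmetry it depends only on the coordinates $y_{k,\theta_k}$ and $z_{k,\theta_k}$.

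The data and the secrets are independent of $I$ and the $J_k$. So the posterior probability that $x\in E$ is $\bar F(x)$, the posterior mean of $F_{\boldsymbol\theta}(x)$. By the Cauchy–Schwarz inequality,
$$\mathbb E R'(E)\le\omega+\sqrt3\,\mathbb E\|\bar F-\omega\|_{L^2(\mu)}.$$

Let $\boldsymbol\theta$ and $\boldsymbol\theta'$ be independent draws from the posterior. Then
$$\mathbb E\|\bar F-\omega\|_{L^2(\mu)}^2=\mathbb E\,\mathrm{Cov}_\mu(F_{\boldsymbol\theta},F_{\boldsymbol\theta'}).$$
The covariance is at most one, and it vanishes unless $\theta_k=\theta'_k$ for some $k$. We may regard $\boldsymbol\theta$ as the truth and $\boldsymbol\theta'$ as a guess. By (a), the last display is at most $\sum_kM_k^{-1/4}$. Jensen's inequality completes the proof. ∎

**Lemma 4.** We estimate every parameter and output the corresponding member. Since $P$ is a product, the error is at most the sum of the errors of its factors.

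*The arc.* Choose any arc of length $\alpha$ that contains no sample point. The error of this factor equals the true probability of the chosen arc. By the Dvoretzky–Kiefer–Wolfowitz inequality, its mean is $O(n^{-1/2})$.

*The cells.* If $J_k$ is not fixed, estimate it by the least frequent value of $c_k$. Every other value has probability $1/(r_k(1-\kappa_k))$, and $J_k$ has at most half that probability. By Chernoff's bound, the estimate is wrong with probability at most $r_ke^{-cn/r_k}\lesssim r_k^3/n^2$. A wrong cell costs at most $2\kappa_k+20\beta_k\lesssim1/r_k$ in that block. As the $r_k$ grow geometrically, the total expected cost is at most a constant times
$$\sum_k\min\{1/r_k,\ r_k^2/n^2\}\lesssim n^{-2/3}.$$

*The secrets.* Choose the first $\theta$ such that $y_{k,\theta}=1$ for all sample points in the estimated cell. It remains to analyze this rule applied to the true cell.

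The true secret always qualifies. If $T$ points fall in the cell, each false secret qualifies with probability $s_k^T$. The count $T$ is binomial with mean at least $np_k$. For $n\ge m_k$, the rule therefore fails with probability at most
$$e^{-np_k/8}+M_ks_k^{np_k/2}\le2e^{-np_k/8}\le16m_k/n,$$
where we used $m_kp_k\ge1$.

With the correct cell, a wrong secret costs at most $2p_k+20\beta_k\lesssim\beta_k$. The total expected cost is thus at most a constant times
$$\sum_k\min\{\beta_k,\ d_1\beta_k^{1-a}/n\}\lesssim(d_1/n)^{1/a},$$
as one sees by splitting the sum at $\beta_k=(d_1/n)^{1/a}$. Since $n^{-1/2}\le(d_1/n)^{1/a}$, the lemma follows. ∎
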